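# Variable selection via thresholding in general regression models

Claude

*Autonomous unpublished manuscript*

## Abstract

Ho and Nguyen (2025) showed that discarding small coefficients selects variables consistently in linear regression of fixed dimension. We determine how small the threshold can be for a general parameter defined by estimating equations, in high dimension. Suppose that at most $s$ of the $p$ coefficients are non-zero, that the scores have bounded variance, and that their expectation has Hölder smoothness $\alpha>1$. When $n\gtrsim s\log p$, any consistent initial estimator can be turned into a thresholding rule that recovers the relevant variables once their coefficients exceed a multiple of $\sqrt{\log(p)/n}+(s/n)^{\alpha/2}$. No procedure improves on this order. The model may be misspecified and the scores may be discontinuous. Up to a logarithmic factor, and for $\alpha\ge2$, the second term is unavoidable even in median regression with Gaussian covariates and independent errors. Our main tool shows that every smooth functional of a high-dimensional mean can be estimated at the Gaussian rate, with exponential confidence, under finite variance. The procedures are not computationally efficient.

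## 1 Introduction

The most direct way to decide which coefficients of a regression model vanish is to discard those whose estimates are small. Ho and Nguyen (2025) give this practice a formal basis for linear regression with finite fourth moments and a fixed number of covariates. They start from any estimator whose $\sqrt n$-scaled error converges in distribution, and they recover the relevant variables when the non-zero coefficients exceed the smallest of a fixed list of thresholds. They propose generalized linear, nonlinear and infinite-dimensional models as the next cases to study.

In fixed dimension the form of the model matters little. When the dimension grows, nonlinearity creates a bias that can exceed the noise, and a threshold must dominate both. We ask how small a threshold can then be made to work.

Let $Z_1,\dots,Z_n$ be independent and identically distributed (IID) copies of $Z$, and let $m(z,b)\in\mathbb R^p$ be a known score function of $b\in\mathbb R^p$, where $p\ge2$. The parameter $\beta_0$ satisfies
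$$M(\beta_0)=0,\qquad M(b)=\mathbb E\,m(Z,b).$$
Least squares, generalized linear models, nonlinear regression and quantile regression all have this form, whether or not the model is correct. We wish to recover the relevant set
$$\mathcal R_0=\{j\in[p]:\beta_{0,j}\ne0\},$$
given that $|\mathcal R_0|\le s\le p$. Write $\beta_{\min}=\min_{j\in\mathcal R_0}|\beta_{0,j}|$.

We assume that, near $\beta_0$ and along sparse directions, the scores have bounded variance and $M$ is $\alpha$-smooth with an invertible derivative. Our main result is that, for $n\gtrsim s\log p$, the smallest signal that permits exact recovery is
$$\beta_{\min}\asymp\sqrt{\frac{\log p}{n}}+\Big(\frac sn\Big)^{\alpha/2}.\tag{1}$$
A thresholding rule attains (1), and a matching lower bound holds for all procedures. Thus the signal strength familiar from the Gaussian linear model suffices exactly when $s\lesssim n^{1-1/\alpha}(\log p)^{1/\alpha}$. If $s=o(n^{1-1/\alpha})$, we also obtain a sparse estimator with the oracle property.

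These results rest on a statement about means. For a mean $\mu$ in effective dimension $d$, we estimate an $\alpha$-smooth functional $f(\mu)$ with error of order
$$\sqrt{t/n}+\{(d+t)/n\}^{\alpha/2}$$
and with probability $1-e^{-t}$, assuming no moments beyond the second. The estimator needs only approximate values of $f$ at $e^{O(t)}$ points. It can therefore be applied recursively, which lets us estimate the outcome of several Newton steps on the unknown map $M$.

For linear models, recovery at the level $\sqrt{\log(p)/n}$ is studied by Wainwright (2009) and Ndaoud and Tsybakov (2020), and thresholding of regularized estimators by van de Geer et al. (2011). Fan and Lv (2011) and Loh and Wainwright (2017) treat generalized linear models under stronger tail and sparsity conditions. The usual root of $d$ estimating equations can have bias of order $d/n$, which confines the classical theory to about $d=o(\sqrt n)$ (Portnoy, 1988; He and Shao, 2000). First-order bias corrections reach about $d=o(n^{2/3})$, for least squares (Chang et al., 2023) and for smooth scores (Lin et al., 2024).

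The rate $n^{-1/2}+(d/n)^{\alpha/2}$ for functionals of a Gaussian mean comes from Nemirovski (2000) and Koltchinskii and Zhilova (2021). The closest works beyond the Gaussian case are Zhou et al. (2021), Koltchinskii and Li (2023), and Chang and Kuchibhotla (2026). Under finite moments they give moment bounds and normal approximations, but not exponential confidence. Taking the median of $t$ independent copies of such an estimator supplies the confidence, but inflates the remainder to $(dt/n)^{\alpha/2}$; see also Joly and Lugosi (2016). We replace the product $dt$ by the sum $d+t$. This matters for selection, where we need $t$ as large as $s\log p$.

Two ingredients are borrowed: the uniform median-of-means inequality of Lugosi and Mendelson (2019), and the use of a separate subsample for each argument of a Taylor polynomial, as in Nemirovski (2000) and Koltchinskii and Li (2023).

Section 2 constructs the algorithm and Section 3 gives its guarantees. Section 4 contains examples and lower bounds, and Section 5 concludes. The remaining proofs are in the Appendix.

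## 2 The thresholding algorithm

Fix $\alpha>1$ and $A\ge1$, and put $k=\lceil\alpha\rceil-1$ and $\gamma=\min\{\alpha-1,1\}$. The positive constants $c,C$ depend only on $\alpha$ and $A$ and may change from line to line. Numbered constants are fixed.

We write $B(x,r)$ for a closed ball. Coordinate spaces carry the Euclidean norm, and linear and multilinear maps carry the operator norm. A *half-net* of a $q$-dimensional normed space is a $1/2$-net of its unit sphere with at most $5^q$ points. The norm of a linear map is at most twice its maximum over a half-net. Choices are made by fixed measurable rules, and a step that cannot be carried out returns a default value.

### 2.1 Quadrature rules

Let $W_1,\dots,W_N$ be IID with mean $\mu$ in a separable Banach space $E$. Suppose that, for known $\sigma>0$ and $d\ge1$,
$$\operatorname{Var}v(W_1)\le\sigma^2\|v\|^2\quad(v\in E^*),\qquad \mathbb E\Big\|\sum_{i\le j}(W_i-\mu)\Big\|\le\sigma\sqrt{dj}\quad(j\le N).\tag{2}$$
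In $\mathbb R^d$ the first condition implies the second. In a Hilbert space the second holds when the covariance has trace at most $\sigma^2d$.

A *quadrature rule* consists of a finite set $\mathcal Q\subset E$ of nodes and a possibly nonlinear map $\Lambda:\mathbb R^{\mathcal Q}\to\mathbb R$, both computed from the sample. It converts approximate values of a function at the nodes into an estimate of its value at $\mu$.

Given a *level* $t\ge1$, form $L=\lceil200(t+1)\rceil$ disjoint blocks of size $\lfloor N/L\rfloor$, with means $\bar W_1,\dots,\bar W_L$. Put $r=C_0\sigma\sqrt{(d+L)/N}$, for a large absolute constant $C_0$. Call $x\in E$ *central* if, for every $v\in E^*$,
$$|v(\bar W_l-x)|\le r\|v\|\quad\text{for at least }0.9L\text{ indices }l.$$
The *robust mean* $\tilde\mu$ is any central point.

**The rule of degree one.** Let $V$ be the span of the vectors $\bar W_l-\tilde\mu$, and let $\mathcal N$ be a half-net of $V$. The nodes are
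$$\mathcal Q=\{\tilde\mu\}\cup(\tilde\mu+r\mathcal N),$$
so that $|\mathcal Q|\le1+5^L\le e^{999t}$. Given $y\in\mathbb R^{\mathcal Q}$, let $\hat g$ minimize $\max_{\mathcal Q}|\hat g-y|$ among affine functions on $\tilde\mu+V$, and set
$$\Lambda(y)=\operatorname{median}\{\hat g(\bar W_1),\dots,\hat g(\bar W_L)\}.$$

The block means are accurate in any single direction, but they can be far from $\mu$ in norm. They span only $O(t)$ dimensions, however, so an affine function can be extrapolated to them from $e^{O(t)}$ nodes that lie close to $\mu$.

**The rule of degree $k$.** Split the sample into $k$ equal parts. From part $j$, build the degree-one rule $(\mathcal Q_j,\Lambda_j)$ at level $t_j=1000^{j-1}(t+\log k)$. For non-empty $I\subset[k]$, put
$$c_I=\frac{(-1)^{k-|I|}|I|^k}{k!},\qquad \bar x_I=\frac1{|I|}\sum_{i\in I}x_i.$$
The nodes are all points $\bar x_I$ with $x_i\in\mathcal Q_i$. Their number is at most $e^{C_1t}$, where $C_1$ depends only on $\alpha$. Given values $y$ at the nodes, define
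$$y_k(x_1,\dots,x_k)=\sum_Ic_I\,y(\bar x_I),\qquad y_{j-1}(x_1,\dots,x_{j-1})=\Lambda_j\big(y_j(x_1,\dots,x_{j-1},\cdot)\big),$$
and set $\Lambda(y)=y_0$.

### 2.2 Estimating a coefficient

For $U\subset[p]$, identify $\mathbb R^U$ with the vectors supported on $U$. Let $m_U$ and $M_U$ be the coordinates of $m$ and $M$ in $U$, restricted to $\mathbb R^U$.

The inputs are an initial estimate $\tilde\beta$, a set $U$ of size $d$, a unit vector $u\in\mathbb R^U$ and a level $t$. Put
$$\rho=\sqrt{(d+t)/n},\qquad h=\rho^{1/4},\qquad K=\lceil4\alpha/\gamma\rceil,\qquad r_0=\tfrac12(2A^2)^{-1/\gamma},$$
and split the sample into $K+2$ equal parts. In Steps 1 and 2, $\hat M(b)$ denotes the robust mean of the vectors $m_U(Z_i,b)$, with $\sigma=A$.

*Step 1 (starting point).* Use part $K+2$ at level $t+2+d\log(3/\rho)$. Take a $\rho$-net of $B(\tilde\beta_U,r_0)$ with at most $(3/\rho)^d$ points, and let $b_*$ minimize $\|\hat M(b)\|$ over it.

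*Step 2 (Jacobian).* Use part $K+1$ at level $t+2+d\log5$. Let the matrix $\hat J$ minimize
$$\max_v\|h^{-1}\hat M(b_*+hv)-\hat Jv\|,$$
where $v$ ranges over a half-net of $\mathbb R^U$.

*Step 3 (Newton steps).* Put $\ell_K=t+\log(2K)$ and $\ell_{j-1}=(1+C_1)\ell_j$. For $j\in[K]$ and $b\in\mathbb R^U$, let $(\mathcal Q_{j,b},\Lambda_{j,b})$ be the rule of degree $k$ and level $\ell_j$, with $\sigma=2A^2$, built from the vectors
$$W_i(b)=b-\hat J^{-1}m_U(Z_i,b),\qquad i\text{ in part }j.$$
Define recursively
$$\hat\phi_0(b)=u^\top b,\qquad \hat\phi_j(b)=\Lambda_{j,b}\big(\hat\phi_{j-1}|_{\mathcal Q_{j,b}}\big).$$
The estimate of $u^\top\beta_0$ is $\hat\theta(U,u,t)=\hat\phi_K(b_*)$.

### 2.3 Thresholds

Given $t\ge1$, take the threshold
$$\delta=C_2\Big\{\sqrt{\frac{\log p+t}{n}}+\Big(\frac sn\Big)^{\alpha/2}\Big\},\tag{3}$$
with $C_2$ sufficiently large. Call $T\subset[p]$ *adequate* if
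$$\big|\hat\theta\big(T\cup D,\;u,\;7|D|\log p+t\big)\big|\le\delta\sqrt{|D|}\tag{4}$$
for every non-empty $D\subset[p]\setminus T$ with $|D|\le s$ and every $u$ in a fixed half-net of $\mathbb R^D$. In words, every group of variables that could be added to $T$ falls below its threshold. The output $\hat{\mathcal R}$ is a smallest adequate set among those of size at most $s$.

## 3 Theoretical results

We begin with the quadrature rule. For a $k$ times Fréchet differentiable map $f$ on a ball, write $\operatorname{Lip}(f)$ for its Lipschitz constant on that ball, and let
$$[f]_\alpha=\sup_{x\ne x'}\frac{\|D^kf(x)-D^kf(x')\|}{\|x-x'\|^{\alpha-k}}.$$

**Theorem 1.** *There are constants $c,C,C_3$, depending only on $\alpha$, with the following property. Suppose that (2) holds and $1\le t\le cN$. Put $R=C_3\sigma\sqrt{(d+t)/N}$, and let $(\mathcal Q,\Lambda)$ be the rule of degree $k$ at level $t$. For each fixed $f:B(\mu,R)\to\mathbb R$, with probability at least $1-e^{-t}$, we have $\mathcal Q\subset B(\mu,R)$ and, simultaneously for all $y\in\mathbb R^{\mathcal Q}$,*
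$$|\Lambda(y)-f(\mu)|\le C\Big\{\max_{\mathcal Q}|y-f|+\operatorname{Lip}(f)\,\sigma\sqrt{t/N}+[f]_\alpha R^\alpha\Big\}.$$

The proof is in Appendix A. When $f$ is known, taking $y=f|_{\mathcal Q}$ gives the functional estimator announced in the introduction.

We return to estimating equations. Call a non-empty set $U$ *admissible* if $\mathcal R_0\subset U$ and $|U|\le2s$. The first two assumptions are imposed for every admissible $U$, on the ball $B(\beta_0,1)\subset\mathbb R^U$.

**Assumption 1.** $\operatorname{Var}\{v^\top m_U(Z,b)\}\le A^2$ for all unit vectors $v$.

**Assumption 2.** $\|D^jM_U\|\le A$ for $1\le j\le k$, $[M_U]_\alpha\le A$, and $\|\{DM_U(\beta_0)\}^{-1}\|\le A$.

**Assumption 3.** The initial estimate is independent of the sample, and $\|\tilde\beta-\beta_0\|\le r_0$.

Smoothness is required of the expectation $M$ only. Any $\ell_2$-consistent estimator computed on held-out data satisfies Assumption 3 with probability tending to one, whatever its rate. We condition on $\tilde\beta$ throughout.

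**Theorem 2.** *Under Assumptions 1–3, let $U$ be admissible, $d=|U|$, $t\ge1$ and $d+t\le cn$. For each unit vector $u\in\mathbb R^U$, with probability at least $1-e^{-t}$,*
$$|\hat\theta(U,u,t)-u^\top\beta_0|\le C\big\{\sqrt{t/n}+(d/n)^{\alpha/2}\big\}.$$

*Proof.* We drop the subscript $U$ and write $J=DM(\beta_0)$. By the choice of $c$, the numbers $\rho$ and $h$ are below any required constant. The derivative $DM$ is $\gamma$-Hölder with constant $A$, so
$$\|M(b)-J(b-\beta_0)\|\le A\|b-\beta_0\|^{1+\gamma}.\tag{5}$$
By the definition of $r_0$, it follows that $\|M(b)\|\ge\|b-\beta_0\|/(2A)$ on $B(\beta_0,2r_0)$.

The level in Step 1 is at most $Cn\rho^2\log(3/\rho)\le Cn\rho$. By Lemma 1 in Appendix A and a union bound, all robust means in that step have error at most $C\rho^{1/2}=Ch^2$, except with probability $e^{-t-2}$. The net lies in $B(\beta_0,2r_0)$ and has a point within $\rho$ of $\beta_0$. Hence $\|M(b_*)\|\le Ch^2$, and
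$$\|b_*-\beta_0\|\le Ch^2.$$

Conditionally on $b_*$, all robust means in Step 2 have error at most $C\rho$, except with probability $e^{-t-2}$. By (5), the matrix $J$ then gives the criterion of Step 2 a value at most $C(\rho+h^2+h^{1+\gamma})/h\le Ch^\gamma$. Therefore
$$\|\hat J-J\|\le Ch^\gamma,\qquad\|\hat J^{-1}\|\le2A.\tag{6}$$
We condition on Steps 1 and 2 and suppose that these bounds hold.

Let $G(b)=b-\hat J^{-1}M(b)$ and $\mathbb B=B(\beta_0,h)$. Then $G(\beta_0)=\beta_0$, and on $\mathbb B$,
$$\|DG\|=\|\hat J^{-1}(\hat J-DM)\|\le Ch^\gamma\le\tfrac12.$$
So $G$ maps $\mathbb B$ into $B(\beta_0,h/2)$. Define $\phi_0(b)=u^\top b$ and $\phi_j=\phi_{j-1}\circ G$. The chain rule gives, on $\mathbb B$ and for $j\le K$,
$$\operatorname{Lip}(\phi_j)\le(Ch^\gamma)^j,\qquad[\phi_j]_\alpha\le C.$$
Since $b_*\in\mathbb B$ and $K\gamma\ge4\alpha$,
$$|\phi_K(b_*)-u^\top\beta_0|\le Ch^{K\gamma}\le C\rho^\alpha.\tag{7}$$

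For $b\in\mathbb B$, the vectors $W_i(b)$ have mean $G(b)$ and satisfy (2) with $\sigma=2A^2$. All levels $\ell_j$ are at most $Ct$. The ball in Theorem 1 therefore has radius at most $C\rho\le h/2$ and lies in $\mathbb B$. So the theorem applies to $(\mathcal Q_{j,b},\Lambda_{j,b})$ with $f=\phi_{j-1}$, and its target is $\phi_{j-1}(G(b))=\phi_j(b)$.

Let $\mathcal T_K=\{b_*\}$ and $\mathcal T_{j-1}=\bigcup_{b\in\mathcal T_j}\mathcal Q_{j,b}$. The set $\mathcal T_j$ depends only on parts with index greater than $j$, and $\log|\mathcal T_j|\le\ell_j-\ell_K$ by induction. For $j=K,\dots,1$, condition on those parts and take a union bound over $b\in\mathcal T_j$. Each stage fails with probability at most $e^{-\ell_K}=e^{-t}/(2K)$.

If no stage fails, every $\mathcal T_j$ lies in $\mathbb B$, and the errors $e_j=\max_{\mathcal T_j}|\hat\phi_j-\phi_j|$ satisfy $e_0=0$ and
$$e_j\le C\big\{e_{j-1}+\operatorname{Lip}(\phi_{j-1})\sqrt{t/n}+\rho^\alpha\big\}.\tag{8}$$
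As $K$ is a constant, $e_K\le C(\sqrt{t/n}+\rho^\alpha)$. Combine this with (7) and with $\rho^\alpha\le C\{(d/n)^{\alpha/2}+\sqrt{t/n}\}$. The total failure probability is at most $2e^{-t-2}+e^{-t}/2<e^{-t}$. ∎

We can now prove the main selection result.

**Theorem 3.** *Under Assumptions 1–3, let $t\ge1$ and $s\log p+t\le cn$. If $\beta_{\min}>4\delta$, with $\delta$ as in (3), then*
$$\mathbb P(\hat{\mathcal R}=\mathcal R_0)\ge1-e^{-t}.$$

*Proof.* Consider two kinds of pairs $(T,D)$:

1. $T=\mathcal R_0$, and $D$ is any set allowed in (4).
2. $T\ne\mathcal R_0$, $|T|\le|\mathcal R_0|$, and $D=\mathcal R_0\setminus T$.

In both cases $D$ is non-empty and $T\cup D$ is admissible. Fix $q=|D|$. There are at most $p^q$ pairs of the first kind. Pairs of the second kind have $|T\setminus\mathcal R_0|\le q$, so there are at most $p^q(p+1)^q$ of them. Counting the points of the half-nets gives at most $(10p^2)^q$ estimates.

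By Theorem 2, for $C_2$ large, each estimate is within $\delta\sqrt q$ of its target except with probability $p^{-7q}e^{-t}$. Since $\sum_{q\ge1}(10/p^5)^q<1$, all these bounds hold together with probability at least $1-e^{-t}$.

On this event $\mathcal R_0$ is adequate, because all targets of the first kind are zero. For a pair of the second kind, some $u$ in the half-net has
$$|u^\top\beta_0|\ge\tfrac12\|\beta_{0,D}\|>2\delta\sqrt q,$$
so (4) fails. Hence $\mathcal R_0$ is the only adequate set of size at most $|\mathcal R_0|$. ∎

When the assumptions hold with $s=p$, no search over subsets is needed. By Theorem 2, if $p+t\le cn$, it suffices to threshold the $p$ coordinate estimates at $\delta$, computing each with $U=[p]$ at level $t+\log p$.

For the limiting distribution we add continuity in mean square.

**Assumption 4.** There is a fixed non-decreasing function $\zeta$ with $\zeta(0+)=0$ such that, for $U=\mathcal R_0$, all unit $v$ and all $b\in B(\beta_0,1)\subset\mathbb R^U$,
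$$\operatorname{Var}\big[v^\top\{m_U(Z,b)-m_U(Z,\beta_0)\}\big]\le\zeta(\|b-\beta_0\|)^2.$$

Define a sparse estimator $\bar\beta$ as follows, for a number $\nu\ge2$. Set $\bar\beta_j=0$ for $j\notin\hat{\mathcal R}$. For $j\in\hat{\mathcal R}$, run Section 2.2 at level $\nu$ on the first $n'=\lfloor n/\nu\rfloor$ observations, with $U=\hat{\mathcal R}$ and $u$ the $j$th coordinate vector. Make one change: replace $\hat\phi_1$ by
$$\hat\phi_1(b)=u^\top\{b-\hat J^{-1}\bar m(b)\},$$
where $\bar m(b)$ is the average of $m_U(Z_i,b)$ over the other $n-n'$ observations.

**Theorem 4.** *Let $n\to\infty$ with $\alpha$ and $A$ fixed. Suppose that the conditions of Theorem 3 hold with $t\to\infty$, that Assumption 4 holds, and that $s=o(n^{1-1/\alpha})$. Let $\nu\to\infty$ sufficiently slowly. Then $\bar\beta$ vanishes outside $\mathcal R_0$ with probability tending to one. Moreover, with $J=DM_{\mathcal R_0}(\beta_0)$ and for any sequence $j\in\mathcal R_0$,*
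$$\sqrt n(\bar\beta_j-\beta_{0,j})=-\frac1{\sqrt n}\sum_{i=1}^n\{J^{-1}m_{\mathcal R_0}(Z_i,\beta_0)\}_j+o_{\mathbb P}(1).$$

The proof is in Appendix B. Under the Lindeberg condition, any fixed number of relevant coordinates are therefore jointly asymptotically normal, with the sandwich covariance of the true submodel.

## 4 Examples and lower bounds

### 4.1 Regression models

Let $Z=(X,Y)$ and $m(Z,b)=X\psi(X^\top b,Y)$. Below, $v$ ranges over $2s$-sparse unit vectors. We assume the bound on $\{DM_U(\beta_0)\}^{-1}$, which is a sparse eigenvalue condition on the population Hessian.

**Linear regression.** For $\psi(\eta,y)=\eta-y$ the map $M$ is affine, so every $\alpha$ is allowed. Assumptions 1 and 4 follow from bounds on $\mathbb E(v^\top X)^4$ and $\mathbb E(Y-X^\top\beta_0)^4$. The second term of (1) is negligible when $s\le n^{1-\varepsilon}$, for any fixed $\varepsilon>0$. For asymptotic normality alone, Chang and Kuchibhotla (2026) allow a slightly larger dimension in this model.

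**Logistic and quantile regression.** Suppose that $|\psi|\le1$ and that $\mathbb E|v^\top X|^{\alpha+1}$ is bounded. Let $\Psi_x(\eta)=\mathbb E\{\psi(\eta,Y)\mid X=x\}$ have bounded derivatives up to order $k$ and bounded $[\Psi_x]_\alpha$, uniformly in $x$. Then
$$v_0^\top D^jM_U(b)[v_1,\dots,v_j]=\mathbb E\Big\{\Psi_X^{(j)}(X^\top b)\prod_{i=0}^jX^\top v_i\Big\},$$
and Hölder's inequality gives Assumptions 1 and 2.

For logistic regression, $\psi(\eta,y)=e^\eta/(1+e^\eta)-y$, and the condition on $\Psi_x$ holds even if the model is wrong. Fourth moments give $\alpha=3$, and enough further moments allow any sparsity $n^{1-\varepsilon}$. For quantile regression, $\psi(\eta,y)=\mathbf 1\{y\le\eta\}-\tau$, and $\alpha$ is the smoothness of the conditional distribution function. In both cases the variance in Assumption 4 is at most $C\,\mathbb E\{(v^\top X)^2|X^\top(b-\beta_0)|^\gamma\}\le C\|b-\beta_0\|^\gamma$.

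**An initial estimate.** Suppose that $\|\beta_0\|\le A$. For all $s$-sparse $b$ with $\|b\|\le A$, suppose that $\operatorname{Var}\{v^\top m(Z,b)\}\le A^2$ and $(b-\beta_0)^\top M(b)\ge\|b-\beta_0\|^2/A$. Then Assumption 3 can be met using half of the sample.

Put $\varepsilon=r_0/\{A(A+2)\}$. For each $T$ of size $s$, take an $\varepsilon$-net of $B(0,A)\subset\mathbb R^T$. Score each net point $b$ by the largest norm of the robust mean of $m_U(Z_i,b)$ over $U\supset T$ with $|U|\le2s$. There are at most $e^{Cs\log p}$ such means, so if $s\log p\le cn$, all are $\varepsilon$-accurate with probability at least $1-e^{-cn}$. The smallest score is then at most $(A+1)\varepsilon$. Taking $U=T\cup\mathcal R_0$ shows that the minimizer is within $A(A+2)\varepsilon=r_0$ of $\beta_0$.

### 4.2 Optimality of the threshold

**Theorem 5.** *Let $A$ be sufficiently large in terms of $\alpha$, and let $5\le s\le p$ and $s\log p\le cn$.*

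*(a) There are a score function, an initial estimate and a family of laws satisfying Assumptions 1–3, with*
$$\beta_{\min}\ge c\big\{\sqrt{\log(p)/n}+(s/n)^{\alpha/2}\big\},$$
*over which every estimator of $\mathcal R_0$ has worst-case error probability at least $1/4$.*

*(b) Let $\alpha\ge2$ and $s\to\infty$. Consider median regression with an intercept, standard Gaussian covariates, and IID errors independent of the covariates. There are an initial estimate and a family of such models satisfying Assumptions 1–3, with*
$$\beta_{\min}\ge c\Big(\frac{s}{n\log n}\Big)^{\alpha/2},$$
*over which every estimator of $\mathcal R_0$ has worst-case error probability at least $1/2-o(1)$.*

The proof is in Appendix C. Part (a) and Theorem 3 establish (1).

Part (b) shows that the second term of (1) arises in a standard, correctly specified model. For example, if the error density is only known to be Lipschitz, then $\alpha=2$. The proof shows that no estimator of the intercept is uniformly $\sqrt n$-consistent once $s\gg\sqrt n\log n$. Theorem 2 gives such an estimator when $s\lesssim\sqrt n$ and the relevant slopes are known.

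## 5 Conclusion

For parameters defined by estimating equations, the smallest usable threshold is the sum of a noise term and a smoothness term. Finite variance suffices to make the noise term Gaussian in order. The smoothness term cannot be removed in general.

Three questions remain. First, our algorithm uses exponentially large nets and a search over subsets, and we do not know whether (1) is attainable in polynomial time. Second, the algorithm takes $\alpha$ and $A$ as known and its constants are very large, so a practical version would need data-driven calibration. Third, a logarithmic factor separates our upper and lower bounds for median regression.

# Appendix

## A Proof of Theorem 1

The first lemma is a form of the inequality of Lugosi and Mendelson (2019). We include its short proof.

**Lemma 1.** *Under (2), with $L\le N$, the point $\mu$ is central with probability at least $1-e^{-t-1}$. On this event, $\|\tilde\mu-\mu\|\le2r$.*

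*Proof.* Let $\chi(x)$ equal $0$ for $|x|\le r/2$ and $1$ for $|x|\ge r$, and be linear in $|x|$ in between. Put
$$F=\sup_{\|v\|\le1}\frac1L\sum_{l=1}^L\chi\big(v(\bar W_l-\mu)\big).$$
Let $N_0=\lfloor N/L\rfloor\ge N/(2L)$, and let $\epsilon_l$ be independent random signs. Chebyshev's inequality, symmetrization and the contraction principle give
$$\mathbb EF\le\frac{4\sigma^2}{N_0r^2}+\frac8r\,\mathbb E\Big\|\frac1L\sum_l\epsilon_l(\bar W_l-\mu)\Big\|\le\frac{4\sigma^2}{N_0r^2}+\frac{16\sigma}r\sqrt{\frac d{N_0L}}.$$
The last step applies (2) separately to the blocks of each sign. For $C_0$ large, the right side is at most $1/20$. The bounded differences inequality gives $\mathbb P(F>1/10)\le e^{-L/200}\le e^{-t-1}$, and $F\le1/10$ implies that $\mu$ is central.

If $\mu$ and $\tilde\mu$ are both central, then for each $v$ some block satisfies both inequalities. Hence $|v(\tilde\mu-\mu)|\le2r\|v\|$. ∎

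**Lemma 2.** *Let $(\mathcal Q,\Lambda)$ be the rule of degree one at level $t$, with $L\le N$, and let $g:E\to\mathbb R$ be a fixed continuous affine function. With probability at least $1-e^{-t}$, we have $\mathcal Q\subset B(\mu,3r)$ and, for all $y\in\mathbb R^{\mathcal Q}$,*
$$|\Lambda(y)-g(\mu)|\le26\max_{\mathcal Q}|y-g|+C\operatorname{Lip}(g)\,\sigma\sqrt{t/N}.$$

*Proof.* Apply Lemma 1 to the $W_i$, and again to the real variables $g(W_i)$ with $d=1$. With probability at least $1-e^{-t}$, the point $\mu$ is central and
$$|g(\bar W_l)-g(\mu)|\le C\operatorname{Lip}(g)\,\sigma\sqrt{t/N}\tag{9}$$
for at least $0.9L$ blocks. We work on this event, on which $\mathcal Q\subset B(\mu,3r)$.

Take any $y$ and put $\Delta=\max_{\mathcal Q}|y-g|$. The restriction of $g$ is a candidate in the definition of $\hat g$, so $|\hat g-g|\le2\Delta$ on $\mathcal Q$. Write
$$(\hat g-g)(\tilde\mu+x)=w_0+w(x),\qquad x\in V,$$
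with $w$ linear. Evaluating at the nodes gives $|w_0|\le2\Delta$, and $r|w(x)|\le4\Delta$ for $x\in\mathcal N$. Hence $\|w\|\le8\Delta/r$. Extend $w$ to $E$ with the same norm, by the Hahn–Banach theorem.

Centrality of $\mu$ holds for all functionals at once, so it applies to the data-dependent $w$. For at least $0.9L$ blocks,
$$|(\hat g-g)(\bar W_l)|\le|w_0|+|w(\bar W_l-\mu)|+|w(\mu-\tilde\mu)|\le2\Delta+3r\|w\|\le26\Delta.$$
At least $0.8L$ blocks satisfy both this bound and (9), so the median satisfies the stated inequality. ∎

*Proof of Theorem 1.* Let $P$ be the Taylor polynomial of $f$ at $\mu$ of degree $k$, so that $|P-f|\le[f]_\alpha R^\alpha$ on $B(\mu,R)$. Define
$$\Pi(x_1,\dots,x_k)=\sum_Ic_IP(\bar x_I).$$
This is the polar form of $P$ (Ramshaw, 1989): it is affine in each argument, and $\Pi(x,\dots,x)=P(x)$. To verify this, extend $P$ to a homogeneous polynomial of degree $k$ on $E\times\mathbb R$, and apply the polarization identity at the points $(x_i,1)$. In particular, $\sum_Ic_I=1$. Put
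$$\Pi_j(x_1,\dots,x_j)=\Pi(x_1,\dots,x_j,\mu,\dots,\mu),$$
so that $\Pi_0=f(\mu)$.

Fix $j$ and condition on the first $j-1$ parts of the sample. The affine functions
$$g=\Pi_j(x_1,\dots,x_{j-1},\cdot),\qquad x_i\in\mathcal Q_i,$$
are then fixed, and their number is at most $\exp(999\sum_{i<j}t_i)=e^{t_j-t_1}$. The conclusion of Lemma 2 holds for all of them, except with probability $e^{-t_1}=e^{-t}/k$. Hence it holds for every $j$ with probability at least $1-e^{-t}$.

We work on this event. Since $t_j\le Ct$, a large enough $C_3$ ensures that each $\mathcal Q_j$ lies in $B(\mu,R)$. By convexity, so does $\mathcal Q$.

On $B(\mu,R)^k$ we have $|\Pi-f(\mu)|\le C\{\operatorname{Lip}(f)R+[f]_\alpha R^\alpha\}$. Each of the affine functions above therefore satisfies
$$\operatorname{Lip}(g)\le C\{\operatorname{Lip}(f)+[f]_\alpha R^{\alpha-1}\}.$$
Let $\Delta_j$ be the maximum of $|y_j-\Pi_j|$ over $\mathcal Q_1\times\dots\times\mathcal Q_j$. By the definition of $y_k$,
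$$\Delta_k\le C\big\{\max_{\mathcal Q}|y-f|+[f]_\alpha R^\alpha\big\}.$$
By Lemma 2 and the inequality $\sigma\sqrt{t/N}\le R$,
$$\Delta_{j-1}\le26\Delta_j+C\big\{\operatorname{Lip}(f)\,\sigma\sqrt{t/N}+[f]_\alpha R^\alpha\big\}.$$
Iterating $k$ times bounds $\Delta_0=|\Lambda(y)-f(\mu)|$ as claimed. ∎

## B Proof of Theorem 4

By Theorem 3, $\hat{\mathcal R}=\mathcal R_0$ with probability tending to one. It therefore suffices to study the estimator computed with the fixed set $U=\mathcal R_0$.

Use the notation of the proof of Theorem 2, now with $\rho^2=(d+\nu)/n'$. The events used there hold with probability at least $1-e^{-\nu}$. Put $\xi=-u^\top J^{-1}\bar m(\beta_0)$. For $b\in\mathbb B$,
$$\hat\phi_1(b)-\phi_1(b)-\xi=-u^\top\hat J^{-1}\{\bar m(b)-M(b)-\bar m(\beta_0)\}-u^\top(\hat J^{-1}-J^{-1})\bar m(\beta_0).$$
Given the first $n'$ observations, this has mean zero. By (6) and Assumptions 1 and 4, its standard deviation is at most $C\{\zeta(h)+h^\gamma\}/\sqrt n$. The set $\mathcal T_1$ is determined by those observations and has at most $e^{C\nu}$ points. Hence
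$$\max_{\mathcal T_1}|\hat\phi_1-\phi_1-\xi|=O_{\mathbb P}\big(e^{C\nu}\{\zeta(h)+h^\gamma\}/\sqrt n\big).$$

For the stages $j\ge2$, condition also on the last $n-n'$ observations, and apply Theorem 1 to $f=\phi_{j-1}+\xi$. This gives recursion (8) for $\max_{\mathcal T_j}|\hat\phi_j-\phi_j-\xi|$, with $(t,n)$ replaced by $(\nu,n')$ and with $\operatorname{Lip}(\phi_{j-1})\le Ch^\gamma$. Together with (7), we obtain
$$\sqrt n\,|\hat\phi_K(b_*)-u^\top\beta_0-\xi|=O_{\mathbb P}\big(e^{C\nu}\{\zeta(h)+h^\gamma\}+\nu h^\gamma+\sqrt n\rho^\alpha\big).$$
For each fixed $\nu$, the expression on the right tends to zero, because $d\le s=o(n^{1-1/\alpha})$. It therefore also tends to zero when $\nu\to\infty$ slowly enough.

Finally, replacing $\bar m(\beta_0)$ by the average over all $n$ observations changes $\sqrt n\,\xi$ by a centred variable of variance $O(n'/n)=o(1)$. ∎

## C Proof of Theorem 5

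We use the following standard fact. If two mixtures of laws require different answers and are at total variation distance $\eta$, then every procedure has worst-case error probability at least $(1-\eta)/2$.

Throughout, let $d=s-1$ and $\mu_*=(2,\dots,2)\in\mathbb R^d$.

**Part (a).** It suffices to treat the two terms separately.

For the first, take $Z\sim N(\beta_0,I_p)$, $m(Z,b)=b-Z$ and $\tilde\beta=0$. Compare $\beta_0=0$ with the uniform mixture over vectors having a single non-zero entry, equal to $\sqrt{\log(p)/(2n)}$. The $\chi^2$ divergence is $(\sqrt p-1)/p\le1/4$, so the total variation distance is at most $1/4$.

For the second term we use a bump construction in the manner of Nemirovski (2000). Put $\varrho=\frac12\sqrt{d/n}$. By a volume bound, $B(\mu_*,\varrho)$ contains $N=2^d$ points $\mu_i$ at mutual distances at least $\varrho/2$. Fix a smooth function $\chi$ with $\chi(0)=1$ that vanishes on $[1/25,\infty)$. For $I\subset[N]$, let
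$$f(x)=\varrho^\alpha\sum_{i\in I}\chi\big(\|x-\mu_i\|^2/\varrho^2\big).$$
The bumps have disjoint supports, and $\|D^jf\|\le C\varrho^{\alpha-j}$ for $j\le k+1$, with $C$ depending only on $\alpha$. Interpolating between $j=k$ and $j=k+1$ gives $[f]_\alpha\le C$.

Let $Z\sim N(\mu_i,I_d)$. For $b=(b_1,b',b'')\in\mathbb R\times\mathbb R^d\times\mathbb R^{p-s}$, define
$$m(Z,b)=\big(b_1-f(b'),\;b'-Z,\;b''\big).$$
Then $\beta_0=(\varrho^\alpha\mathbf 1\{i\in I\},\mu_i,0)$ and $\beta_{\min}\ge\varrho^\alpha$. Each admissible Jacobian is the identity, apart from at most one off-diagonal block of bounded norm. So Assumptions 1–3 hold with $\tilde\beta=(0,\mu_*,0)$.

Let $L_i$ be the likelihood ratio of the sample under $\mu_i$ relative to $\mu_*$. Under $\mu_*$, we have $\mathbb EL_i^2\le e^{n\varrho^2}=e^{d/4}$. Pair the indices, and form $I$ by choosing one member of each pair independently at random. Averaging over this choice as well,
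$$\mathbb E\Big(\frac2N\sum_{i\in I}L_i-\frac2N\sum_{i\notin I}L_i\Big)^2\le\frac{4e^{d/4}}N.$$
For some $I$, the mixtures over $I$ and its complement are therefore at total variation distance at most $(e^{1/4}/2)^{d/2}$. This is below $1/2$ because $d\ge4$. The first coordinate is relevant under one mixture and irrelevant under the other.

**Part (b).** As in lower bounds for deconvolution (Fan, 1991), we perturb the error density at a high frequency. Here the uncertainty about the slopes hides the perturbation.

Let $Y=V^\top\mu+\epsilon$, with $V\sim N(0,I_d)$. The covariates are a constant, the vector $V$, and $p-s$ independent standard Gaussian variables that play no further role. Put
$$\omega^2=\frac{72\,n\log n}d,\qquad a=\omega^{1-\alpha}.$$
With $\varphi$ the standard normal density, consider the error densities
$$f_0(y)=\varphi(y),\qquad f_1(y)=\varphi(y)(1+a\sin\omega y).$$
The $j$th derivative of the difference of their distribution functions is $O(\omega^{j-\alpha})$, for $1\le j\le k+1$. Both therefore satisfy the smoothness conditions of Section 4.1, uniformly in $n$.

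The intercept is the median of $\epsilon$, which is $0$ under $f_0$. Integration by parts gives
$$\int_0^\infty\varphi(y)\sin(\omega y)\,dy=\frac{\varphi(0)+o(1)}\omega,$$
so under $f_1$ the median is of exact order $a/\omega=\omega^{-\alpha}$. In both cases the Jacobian at $\beta_0$ is the identity multiplied by the density at the median, which is bounded below.

Give $\mu$ the prior $N(\mu_*,I_d/(9n))$. With prior probability tending to one, $\|\mu-\mu_*\|\le r_0/2$. All coordinates of $\mu$ then exceed $1$, and Assumption 3 holds with $\tilde\beta=(0,\mu_*,0)$. It remains to show that the resulting mixtures $Q_0$ and $Q_1$ are at total variation distance $o(1)$.

Let $\mathbf V$ be the $n\times d$ matrix with rows $V_i^\top$. With probability tending to one, $\|\mathbf V\|^2\le9n$. Condition on such a $\mathbf V$, and put $H=\mathbf V(\mathbf V^\top\mathbf V+9nI)^{-1}\mathbf V^\top$. Then
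$$\frac{\mathbf V\mathbf V^\top}{18n}\preceq H\preceq\tfrac12I.$$
Under $Q_0$, the error vector given the data is Gaussian with covariance $H$, and its conditional mean $\mathbf r$ has law $N(0,I-H)$. Expanding the sines gives
$$\frac{dQ_1}{dQ_0}=\mathbb E_{Q_0}\Big[\prod_{i=1}^n(1+a\sin\omega\epsilon_i)\,\Big|\,\text{data}\Big]=1+\sum_{\kappa\ne0}z_\kappa\,e^{-\omega^2\kappa^\top H\kappa/2}\,e^{\mathrm i\omega\kappa^\top\mathbf r},$$
where $\kappa\in\{-1,0,1\}^n$ and $|z_\kappa|=(a/2)^{\|\kappa\|^2}$.

Under $Q_0$, the Gram matrix of the functions $e^{\mathrm i\omega\kappa^\top\mathbf r}$ has entries between $0$ and $e^{-\omega^2\|\kappa-\kappa'\|^2/4}$. Its row sums, and hence its operator norm, are at most $(1+2e^{-\omega^2/4})^n\le2$. The conditional $\chi^2$ divergence is therefore at most
$$2\sum_{\kappa\ne0}(a^2/4)^{\|\kappa\|^2}\exp\Big(-\frac{\omega^2\|\mathbf V^\top\kappa\|^2}{18n}\Big).$$
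If $\|\kappa\|^2=j$, then $\|\mathbf V^\top\kappa\|^2$ has unconditional law $j\chi_d^2$. The expectation of the last display over $\mathbf V$ is thus
$$2\sum_{j=1}^n\binom nj\Big(\frac{a^2}2\Big)^j\Big(1+\frac{8j\log n}d\Big)^{-d/2}.$$
The final factor is at most $n^{-2j}$ when $8j\log n\le d$, and at most $2^{-d/2}$ otherwise. So the expectation is at most
$$2\sum_{j\ge1}n^{-j}+2\,e^{na^2/2}\,2^{-d/2}.$$
Since $\alpha\ge2$, we have $na^2\le n/\omega^2=d/(72\log n)$. The bound tends to zero as $d\to\infty$, and so does the total variation distance between $Q_0$ and $Q_1$. ∎
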